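# Tight and Improved Guarantees for Lexicographically Ordered Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Galhotra, Saisubramanian and Zilberstein minimize the $k$-center radius after first optimizing resource sharing, fairness or team formation, and state approximation factors of 3, 3 and 10. For team formation, we reduce the factor to 5 with optimal balance. We reduce it to 4 when the balance has slack $1+\varepsilon$ and each team has $\Omega(1/\varepsilon^2)$ experts. This goes below the factor 5 known for size-constrained $k$-center, even when every node is an expert. For the other two objectives we determine the best possible factors, assuming $\mathrm{P}\ne\mathrm{NP}$: 3 for fairness and 4 for resource sharing. In particular, the factor 3 stated for resource sharing cannot be attained.

## 1 Introduction

Compactness is often a secondary goal in clustering. For example, a health service that divides its staff into $k$ teams may first ask that the physicians be spread evenly, and only then that each team live near a common base. Galhotra et al. [2019] model such tasks by ordering the objectives lexicographically and giving each a multiplicative slack. Their algorithm, Zeus, uses a subroutine called a *makeshift* for each objective. They analyze it for resource sharing (RS), fairness (F) and team formation (TF), each followed by $k$-center (kC).

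Team formation contains balanced $k$-center as a special case. With only an upper bound on cluster sizes, Khuller and Sussmann [2000] obtain factor 5 if centers may coincide, and 6 otherwise. With two-sided bounds, Ding et al. [2017] obtain factor 6, or 9 when clients and candidate centers are different sets. They obtain 5 when centers may coincide and the number of clusters is free. The factor 4 of Ding [2017] and the factor 2 of Goyal and Jaiswal [2023] need time exponential in $k$. We know of no polynomial-time factor below 5, even with a $1+\varepsilon$ error in the sizes. For RS and F, we know of no earlier hardness beyond the factor 2 of plain $k$-center.

| Objectives | Galhotra et al. | This paper |
|---|---|---|
| $\langle TF,kC\rangle$ | 10 | 5; **4** with slack $1+\varepsilon$ and $\Omega(1/\varepsilon^2)$ experts per team |
| $\langle F,kC\rangle$ | 3 | 3, and anything smaller is NP-hard |
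| $\langle RS,kC\rangle$ | 3 (stated) | 4, and anything smaller is NP-hard |

Factor 5 arises from passing leftover experts up a tree. We avoid that step by splitting the instance in two. One part consists of long chains, along which a rounding error can be spread at radius 4. The other part is shallow enough for dynamic programming.

After fixing the model (Section 2), we contribute: (i) the approximation thresholds of RS and F (Theorems 1 and 2); and (ii) two improved makeshifts for TF (Theorems 3 and 4), the second of which is our main algorithmic result. All four are proved in Section 3.

## 2 Problem Formulation

An instance consists of a set $V$ of $n$ nodes, a metric $d$ on $V$, a set $E$ of undirected edges unrelated to $d$, node attributes, and an integer $k$. A *clustering* $\mathcal C$ partitions $V$ into $k$ possibly empty clusters and gives each a center in $V$. Its *radius* $o_{kC}(\mathcal C)$ is the largest distance from a node to the center of its own cluster. This is the quantity bounded in the proofs of Galhotra et al.

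As in Ding [2017], one node may be the center of several clusters. Theorems 1 and 2 also hold, with the same proofs, if each center must belong to its cluster.

**Definition 1 (Slack).** For objectives $\langle o_1,kC\rangle$, let $OPT$ be the least radius among the clusterings that optimize $o_1$. A clustering has *slack* $\langle\delta_1,\delta_2\rangle$ if its $o_1$-value is within a factor $\delta_1$ of the optimum and its radius is at most $\delta_2\,OPT$.

Our lower bounds use three known results.

- **Fact 1** [Dinur et al., 2005]. For each $\eta>0$ there is a polynomial-time map from 3-CNF formulas to uniform hypergraphs with the following property, where $N$ is the number of vertices. If the formula is satisfiable, some set of at most $\eta N$ vertices hits every hyperedge. Otherwise every hitting set has at least $(1-\eta)N$ vertices.
- **Fact 2** [Papadimitriou and Yannakakis, 1991; Arora et al., 1998]. For some $\gamma>0$ there is a polynomial-time map from 3-CNF formulas to pairs $(G,t)$, where $G$ is a graph with $N$ edges, with the following property. If the formula is satisfiable, $G$ has a vertex cover of size at most $t$. Otherwise every vertex cover is larger than $t+\gamma N$.
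- **Fact 3** [Gold, 1978]. 3-SAT is NP-complete for *monotone* formulas, in which each clause is entirely positive or entirely negative.

## 3 Solution Approach

We use the threshold method of Hochbaum and Shmoys [1986]. Each makeshift receives a guess $r$. It either fails or returns a clustering with the promised $o_1$-value and radius at most $\alpha r$, and it does not fail when $r\ge OPT$. Trying the pairwise distances in increasing order then gives factor $\alpha$. The *ball* of a node $v$ is $B(v)=\{u:d(u,v)\le r\}$.

### 3.1 Makeshift

#### k-Center

A *net* of $A\subseteq V$ is a maximal subset of $A$ whose nodes are pairwise more than $2r$ apart. Every node of $A$ is within $2r$ of the net. If $r\ge OPT$, the nodes of a net lie in different optimal clusters, so there are at most $k$ of them.

#### Resource Sharing (RS)

The objective $o_{RS}$, to be maximized, is the fraction of nodes that have an $E$-neighbor in their own cluster. The analysis of Galhotra et al. bounds the length of each selected edge by $OPT$. However, two nodes of an optimal cluster can be $2\,OPT$ apart. Algorithm 1 is a threshold form of their makeshift. We show that its factor is 4 and that no efficient algorithm does better.

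> **Algorithm 1** `makeshift_RS`
> 1. Keep the edges of $E$ of length at most $2r$. Fail if a non-isolated node loses all its edges.
> 2. Among the kept edges, take a minimal edge cover of the non-isolated nodes. Its components are stars. Treat each isolated node as a star.
> 3. Take a net of the star centers, and fail if it has more than $k$ nodes.
> 4. Assign each star to the net node closest to its center.

The lower bound needs a standard second-moment estimate for incidences over a finite field.

**Lemma 1.** *Let $Q\ge5$ be prime, and let $A,A'\subseteq\mathbb F_Q^3$ each have at least $Q^3/2$ elements. For any maps $f:A\to\mathbb F_Q$ and $f':A'\to\mathbb F_Q$, there are $x\in A$ and $y\in A'$ with $x\cdot y=f(x)+f'(y)$.*

*Proof.* Choose $(y,s)\in\mathbb F_Q^3\times\mathbb F_Q$ uniformly. For $x\in A$, the event $x\cdot y-s=f(x)$ has probability $1/Q$. These events are pairwise independent, since the vectors $(x,-1)$ are pairwise linearly independent. By Chebyshev's inequality, the probability that none occurs is at most $Q/|A|\le2/Q^2$. So at most $2Q^2<|A'|$ pairs $(y,s)$ avoid all the events, and some pair $(y,f'(y))$ does not. ∎

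**Theorem 1.** *For $\langle RS,kC\rangle$, slack $\langle1,4\rangle$ is achievable in polynomial time. For every $\alpha<4$, achieving slack $\langle1,\alpha\rangle$ is NP-hard.*

*Proof.* A single cluster gives every non-isolated node a neighbor, so an optimal clustering does too. That neighbor is within $2\,OPT$. Hence Algorithm 1 does not fail when $r\ge OPT$. It keeps each star together, and its radius is at most $2r+2r$.

For hardness, we embed many copies of a formula, each between a "true" and a "false" center. Drexler et al. [2022] use a gadget of this kind for connected clustering. We arrange the copies in a grid so that $k$ centers cannot be close to all of them.

*Construction.* Let $\psi$ be a monotone formula with clauses of both signs. Apply Fact 1 to $\psi$ with $\eta=1/10$. Let the hypergraph have hyperedges $h_0,\dots,h_{u-1}$ and $N\ge10$ vertices, taking disjoint copies if necessary. Put $t=\lfloor N/10\rfloor$. Choose a prime $Q\ge\max(5,u^2)$ of size $O(u^2)$, and put $R=Q^3$ and $k=2R(t+1)$.

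The grid has $R$ rows and $R$ columns, each indexed by $\mathbb F_Q^3$. We call both *lines*. Cell $(x,y)$ has label $(i,j)$ if $x\cdot y\equiv i+uj \pmod Q$ with $0\le i,j<u$. If there is no such pair, its label is $(0,0)$.

Each line $\ell$ has a *guard* node, and a *port* $(\ell,w)$ for every hypergraph vertex $w$. Each cell has a node for every variable and every clause of $\psi$. For a cell $(x,y)$ with label $(i,j)$, its *row ports* are the $(x,w)$ with $w\in h_i$, and its *column ports* are the $(y,w)$ with $w\in h_j$.

Let $d$ be the shortest-path metric of the graph $D$ that joins:

- each guard to all ports of its line;
- each variable node to the row ports and column ports of its cell;
- each positive clause node to the row ports of its cell, and each negative clause node to the column ports.

The set $E$ contains the edges of the first two kinds. It also joins each clause node to the nodes of its variables in the same cell.

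*Suppose $\psi$ is satisfiable.* Fix a satisfying assignment and a hitting set $T$ with $|T|\le t$. In each cell, assign the true variables and the positive clauses to a row port whose vertex is in $T$. Assign the false variables and the negative clauses to such a column port. Put each port used in this way into its own cluster, and assign the other ports to their guard.

There are at most $k$ clusters and the radius is 1. Every clause is with one of its variables, every variable is with a port, every used port is with a variable, and every guard is with its unused ports, of which it has at least one. So $o_{RS}=1$ and $OPT=1$.

*Suppose $\psi$ is unsatisfiable,* and that some clustering has $o_{RS}=1$ and radius at most 3. Fix a cell $(x,y)$. Some cluster contains both a positive and a negative clause node of this cell. Otherwise we could set a variable to true exactly when its cluster contains a positive clause node of the cell, and this would satisfy $\psi$.

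The center $c$ of that cluster is within distance 2 of a row port $p$ and of a column port $p'$ of the cell. The graph $D$ is bipartite, with the ports on one side. There are two cases.

- If $c$ is not a port, it is adjacent to both $p$ and $p'$. So it is a variable node of the cell.
- If $c$ is a port, assume by symmetry that it belongs to a row. Ports of different rows have no common neighbor, so $c$ belongs to row $x$. A common neighbor of $c$ and $p'$ must then be a variable node of cell $(x,y)$. So $c$ is a row port of the cell.

Mark every center that is a port. For every center that is a variable node, mark one row port of its cell. Now every cell has a marked row port or column port, and there are at most $k\le4Rt$ marks.

A line whose marks form a hitting set has at least $9t$ marks, so there are fewer than $R/2$ such lines. Hence at least $R/2$ rows $x$ have a hyperedge $h_{i(x)}$ missed by their marks. Likewise, at least $R/2$ columns $y$ have a missed hyperedge $h_{j(y)}$. Lemma 1, with $f(x)=i(x)$ and $f'(y)=u\,j(y)$, gives a cell $(x,y)$ with label $(i(x),j(y))$. That cell has no marked row port or column port, a contradiction.

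An algorithm with slack $\langle1,\alpha\rangle$ therefore returns a clustering with $o_{RS}=1$ and radius at most 3 exactly when $\psi$ is satisfiable. ∎

Thus, unless $\mathrm P=\mathrm{NP}$, the factor 3 in Theorem 1 of Galhotra et al. must be replaced by 4.

#### Fairness (F)

Each node is blue or purple. Consider the matchings of blue nodes to purple $E$-neighbors in which each matched pair shares a cluster. The objective $o_F$, to be maximized, is the size of the largest such matching divided by the number of blue nodes.

The original analysis uses the same bound on edge lengths as for RS. Here the factor 3 can be recovered by filtering the edges more carefully.

> **Algorithm 2** `makeshift_F`
> 1. Keep each blue–purple edge whose ends lie in a common ball $B(w)$, and call $w$ its witness.
> 2. Compute a maximum matching of kept edges. Fail if $E$ has a larger blue–purple matching.
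> 3. Take a net of $V$, and fail if it has more than $k$ nodes.
> 4. If a matched pair contains a net node, assign the pair to that node. Otherwise assign it to the net node closest to its witness. Assign every other node to its closest net node.

The lower bound stacks two covering problems, following Chuzhoy et al. [2005]. They prove hardness 3 for $k$-center with opening costs, and Thejaswi [2026] extends this to group quotas on the centers. Our problem places no restriction on the centers.

**Theorem 2.** *For $\langle F,kC\rangle$, slack $\langle1,3\rangle$ is achievable in polynomial time. For every $\alpha<3$, achieving slack $\langle1,\alpha\rangle$ is NP-hard.*

*Proof.* An optimal clustering contains a maximum blue–purple matching of $E$. When $r\ge OPT$, its centers witness all edges of that matching, so Algorithm 2 does not fail. The radius returned is at most $r+2r$.

*Construction.* Given a formula, obtain $(G,t)$ from Fact 2 and a hypergraph from Fact 1 with $\eta=\gamma/4$. Taking disjoint copies preserves both gaps. So we may assume that the hypergraph has $N\ge6/\gamma$ vertices, and identify them with the $N$ edges of $G$.

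The nodes are the vertices of $G$, the edges of $G$, three nodes $z_1,z_2,z_3$, and the following for each hyperedge $h$:

- nodes $b_{h,e}$ and $p_{h,e}$ for each $e\in h$;
- $|h|-1$ *spare* nodes.

Only the nodes $b_{h,e}$ are blue. The set $E$ joins $b_{h,e}$ to $p_{h,e}$ and to the spare nodes of $h$.

Let $d$ be the shortest-path metric of the following graph $D$. Each $e$ is joined to its two endpoints in $G$ and to all $b_{h,e}$ and $p_{h,e}$. The node $z_1$ is joined to all blue and spare nodes, $z_2$ to all nodes $p_{h,e}$, and $z_3$ to all vertices of $G$. Put $k=t+\lfloor\eta N\rfloor+3$.

*Suppose the formula is satisfiable.* Use as centers a vertex cover of size at most $t$, a hitting set $T$ of size at most $\eta N$, and $z_1,z_2,z_3$. For each $h$, choose $e\in h\cap T$ and assign the pair $b_{h,e},p_{h,e}$ to $e$. Match the other blue nodes of $h$ to its spare nodes, and assign them to $z_1$. Every remaining node is a center or is adjacent to one. So $o_F=1$ and $OPT=1$.

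*Suppose the formula is unsatisfiable,* and that some clustering has $o_F=1$ and radius at most 2. Call $e$ *active* if $b_{h,e}$ and $p_{h,e}$ share a cluster for some $h$. Each hyperedge has too few spare nodes, so it contains an active $e$. Hence at most $\eta N$ edges of $G$ are inactive.

The only nodes within distance 2 of both $b_{h,e}$ and $p_{h,e}$ are $e$ and its neighbors in $D$. Keep each center that is a vertex of $G$, and replace each center of the form $e$, $b_{h',e}$ or $p_{h',e}$ by an endpoint of $e$. This gives at most $k$ vertices covering all active edges. So $G$ has a vertex cover of size at most $k+\eta N\le t+\gamma N$, a contradiction. ∎

Thus 3 is the smallest slack on the radius that can be guaranteed together with optimal fairness.

#### Team Formation (TF)

Let $X\subseteq V$ be the set of experts, and let $q=\lfloor|X|/k\rfloor\ge1$. The objective $o_{TF}$, to be minimized, is the largest number of experts in a cluster divided by the smallest. It is optimal exactly when every cluster has $q$ or $q+1$ experts.

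We first treat optimal balance. The proof adapts the tree of Khuller and Sussmann [2000] and the pass-up step of Ding et al. [2017].

**Theorem 3.** *For $\langle TF,kC\rangle$, slack $\langle1,5\rangle$ is achievable in polynomial time.*

*Proof.* Join nodes at distance at most $r$, and choose a root *anchor* in each component. While some node is exactly three hops from its nearest anchor, make it an anchor, with that anchor as its parent. At the end, every node is within two hops of an anchor.

We need two further objects:

- an allotment of each node to an anchor within two hops, giving each anchor at least $q$ experts;
- for each component, a list of sizes from $\{q,q+1\}$ that sums to its number of experts, with $k$ entries over all lists.

Both exist when $r\ge OPT$, because the nodes of an optimal cluster are within two hops of each other and so include at most one anchor. The allotment is found by maximum flow. The lists are easy to find, since the possible lengths of each form an interval.

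Process the anchors from the leaves upward. The pool of an anchor consists of its allotted experts and those received from its children. While the next size on the list fits in the pool, open a cluster of that size at the anchor, using received experts first. At most $q$ experts remain, so all of them are allotted ones. Pass them to the parent. Nothing remains at the root.

An anchor that opens no cluster passes on $q$ experts, so its parent has at least $q+1$ and opens one. Each non-expert can therefore join a cluster at its anchor or at the parent. Every node is within $2r+3r$ of its center. ∎

We now go below 5. Fix an integer $m\ge4$, assume $q\ge2m^2$, and put $\tau=\lfloor q/(m-1)\rfloor$. A *site* is a node whose ball contains at least $q$ experts. Two sites are *adjacent* if their balls intersect.

**Definition 2 (Chain).** A *chain* is a sequence of sites $g_0,e_1,g_1,e_2,\dots,g_{m-1},e_m$ such that:

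- consecutive terms are adjacent;
- the balls $B(e_i)$ are pairwise disjoint;
- at least $q/2$ experts of $B(g_0)$ lie outside $\bigcup_iB(e_i)$.

Its *core* is $B(g_0)\cup\bigcup_iB(e_i)$.

Given a family of chains, a site is *live* if its ball avoids all their cores. A node is *loose* if it lies in the ball of a site that is not live.

> **Algorithm 3** `makeshift_TF`
> 1. Extract chains until the live sites form a shallow forest (Lemma 2).
> 2. Find a plan for the forest, or fail if there is none (Lemma 3).
> 3. Form the clusters prescribed by the plan.
> 4. Divide the remaining nodes among the chains. Share the remaining clusters in proportion to the numbers of experts.
> 5. Split each chain's nodes into its share of clusters (Lemma 4).

The first step is a variant of the path argument of Gyárfás [1987].

**Lemma 2.** *In polynomial time one can find chains with pairwise disjoint cores, and a partition of the live sites into bags arranged in a rooted forest, such that:*

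*(a) each bag has a site, its head, that is adjacent to all its other sites;*

*(b) two adjacent live sites lie in the same bag, or in a bag and one of its ancestors;*

*(c) every root-to-leaf path has fewer than $2m$ bags.*

*Proof.* Start with no chains. In each connected component $K$ of the live sites, choose any site $e$ as a head. Its bag consists of $e$ and its neighbors in $K$. Each component of the rest of $K$ contains a site adjacent to some site of this bag. Recurse on that component with that site as the head of a child bag.

Property (a) is immediate. For (b), consider the moment when the first of the two sites enters a bag. Both are then in the current component, so the other enters that bag or a descendant.

Suppose (c) fails, and let $f_1,\dots,f_{2m}$ be consecutive heads on a path. Their balls are pairwise disjoint, and each two consecutive heads have a common live neighbor. Let $g$ be such a neighbor of $f_m$ and $f_{m+1}$. One of the disjoint sets $\bigcup_{i\le m}B(f_i)$ and $\bigcup_{i>m}B(f_i)$ contains at most half of the experts of $B(g)$. The corresponding half of the path, read away from $g_0=g$, is a chain.

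The sites of this chain are live, so its core avoids all earlier cores. Add the chain and rebuild the forest. The number of live sites drops each time, so there are at most $n$ rounds. ∎

A *plan* gives each bag $t$ an integer $k_t\ge0$ and assigns some nodes to bags, subject to three conditions.

- **(P1)** A node may be assigned to $t$ only if $k_t\ge1$ and the node lies in the ball of a site of $t$. Every unassigned node is loose.
- **(P2)** Bag $t$ receives between $qk_t$ and $(q+1)k_t$ experts.
- **(P3)** The number $n'$ of unassigned experts satisfies $qk'\le n'\le(q+1)k'$, where $k'=k-\sum_tk_t$.

**Lemma 3.** *If $r\ge OPT$, a plan exists. Whenever a plan exists, one can be found in time $n^{O(m)}$.*

*Proof.* When $r\ge OPT$, every optimal center is a site. Assign each optimal cluster with a live center to the bag of that center, and let $k_t$ count the clusters assigned to $t$. The other $k'$ optimal clusters consist of loose nodes and have $q$ or $q+1$ experts each. This is a plan.

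To find a plan, we use the usual dynamic program on a forest of bounded depth. The live sites whose balls contain a given node are pairwise adjacent. By Lemma 2(b), their bags lie on one root-to-leaf path. We decide the assignment of the node at the lowest of these bags. A node in no live ball stays unassigned, and we check that it is loose.

Fix a bag $t$ and the values $k_a$ for all bags $a$ from the root down to $t$. Consider the choices in the subtree of $t$ that obey (P1), and obey (P2) at every bag of that subtree. Summarize each by a vector recording:

- the number of experts it assigns to each proper ancestor of $t$;
- the number of experts it leaves unassigned;
- the sum of $k_a$ over the subtree.

We compute the set of attainable vectors by adding in the children of $t$, and then the nodes decided at $t$, one at a time. During this computation we also record the number of experts assigned to $t$. Every node assigned to $t$ is decided in its subtree, so (P2) can then be tested at $t$.

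Finally we combine the roots in the same way and test (P3). By Lemma 2(c), each state consists of $O(m)$ integers, and we only keep values between $0$ and $n$. ∎

The next lemma shows that a chain can be cut into any number of clusters that gives roughly the right average size. This freedom to round either way lets us use exactly $k$ clusters.

**Lemma 4.** *Let $Y$ contain the core of a chain, and let every node of $Y$ lie in a ball that meets this core. Let $W=|Y\cap X|$, and let $\kappa$ be a positive integer with $|W/\kappa-q|\le\tau$. Then $Y$ can be partitioned in polynomial time into $\kappa$ clusters of radius at most $4r$, each with between $q-2\tau$ and $q+2\tau$ experts.*

*Proof.* *Blocks and centers.* Partition $Y$ into blocks $Y_1,\dots,Y_m$. Put $B(e_i)$ in $Y_i$, and put the rest of $B(g_0)$ in $Y_1$. Every other node lies in a ball that meets some $B(e_i)$ or $B(g_0)$. Put it in $Y_i$ or $Y_1$ accordingly. Fix a set $U_i$ of $q$ experts in $B(e_i)$, and let $U_0=U_{m+1}=\emptyset$.

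Choose $a_i\in B(g_{i-1})\cap B(e_i)$ for $1\le i\le m$, and $b_i\in B(e_i)\cap B(g_i)$ for $2\le i<m$. The union of two intersecting balls has diameter at most $4r$. Therefore

$$a_i\text{ is within }4r\text{ of all of }Y_i\cup U_{i-1},\qquad b_i\text{ is within }4r\text{ of all of }Y_i\cup U_{i+1}.\tag{1}$$

*Ordering the experts.* Split $U_i$ into $L_i$ and $R_i$ with $|L_i|=(i-1)\tau\le q$. Let $M_i$ be the other experts of $Y_i$, so that $|M_1|\ge q/2$. List all experts in the order

$$L_1,M_1,R_1,\ L_2,M_2,R_2,\ \dots,\ L_m,M_m,R_m.$$

For $i<m$, let $p_i>0$ be the number of experts before $R_i$. The stretch $R_i,L_{i+1}$ has exactly $q+\tau$ experts.

*Cutting the list.* Cut at the positions $\lfloor jW/\kappa\rfloor$ for $0\le j\le\kappa$. This gives $\kappa$ *windows*, each of size between $q-\tau$ and $q+\tau$. For $1\le i<m$, let $c_i$ be the first cut position that is at least $p_i$. Then $p_i\le c_i<p_i+q+\tau$, and hence

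$$0=c_0<c_1<\dots<c_{m-1}<c_m=W.$$

The windows between $c_{i-1}$ and $c_i$ form *group $i$*. This group is nonempty and lies in $U_{i-1}\cup Y_i\cup U_{i+1}$. Only its last window can meet $U_{i+1}$, because the others end before position $p_i$.

*Repairing windows.* Call the last window of group $i$ *bad* if it meets $U_{i+1}$, and either $i=1$ or it also meets $U_{i-1}$. A bad window has at most $\tau$ experts of $U_{i+1}$. For $i=1$, this is because they lie in $L_2$. For $i\ge2$, it is because the window has size at most $q+\tau$ and contains all of $U_i$.

Move these experts to the first window of group $i+1$. That window contains no expert of $U_i$, so it is not bad, either before or after the move. Thus each window changes at most once, by at most $\tau$ experts.

Now each window of group $i$ lies in $Y_i\cup U_{i-1}$, or else $2\le i<m$ and it lies in $Y_i\cup U_{i+1}$. Add the non-experts of $Y_i$ to any window of group $i$. By (1), every window has a center within $4r$ of all its nodes. ∎

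**Theorem 4.** *Let $\varepsilon>0$ and $m=3+\lceil4/\varepsilon\rceil$, and suppose $q\ge2m^2$. In time $n^{O(m)}$, Algorithm 3 yields exactly $k$ nonempty clusters with*

$$o_{TF}(\mathcal C)\le1+\varepsilon\qquad\text{and}\qquad o_{kC}(\mathcal C)\le4\,OPT.$$

*In particular, it achieves slack $\langle1+\varepsilon,4\rangle$ for $\langle TF,kC\rangle$.*

*Proof.* By Lemma 3, a plan is found for some $r\le OPT$. By Lemma 2(a), the nodes assigned to a bag $t$ are within $3r$ of its head. By (P1) and (P2), they can be split into $k_t$ clusters with $q$ or $q+1$ experts each.

If there are no chains, no node is loose. Then $n'=k'=0$ and we are done.

Otherwise, the core nodes lie in no live ball, so they are unassigned. Hence $n'>0$, and (P3) gives $k'\ge1$ and $\mu:=n'/k'\in[q,q+1]$. Give each core to its own chain. Every other unassigned node is loose, so it lies in a ball that meets some core. Give it to that chain.

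Let $W_P$ be the number of experts given to chain $P$. The numbers $W_P/\mu$ sum to $k'$, so we can round each up or down to an integer $\kappa_P$ with $\sum_P\kappa_P=k'$. By Definition 2,

$$W_P\ge mq+q/2\ge m(q+1)\ge m\mu,$$

so $\kappa_P\ge m$. Since $|W_P-\mu\kappa_P|<\mu$,

$$\left|\frac{W_P}{\kappa_P}-q\right|<1+\frac{q+1}{m}\le\frac q{m-1}-1<\tau.$$

The middle inequality is equivalent to $q\ge(2m+1)(m-1)$, which holds by assumption.

Lemma 4 therefore applies to every chain. In total we obtain $\sum_tk_t+k'=k$ clusters of radius at most $4r$, each with between $q-2\tau$ and $q+2\tau$ experts. Finally,

$$o_{TF}(\mathcal C)\le\frac{q+2\tau}{q-2\tau}\le\frac{m+1}{m-3}\le1+\varepsilon.\qquad∎$$

Thus an arbitrarily small constant slack on the first objective lowers the guaranteed radius from $5\,OPT$ to $4\,OPT$, once the teams are large enough. Taking $X=V$ gives the same guarantee for $k$-center with equal cluster sizes, in time polynomial in both $n$ and $k$.

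## 4 Conclusion and Future Work

We have determined the approximation thresholds for resource sharing and fairness. For team formation, we have lowered the factor from 10 to 5, and to 4 with slack. Theorem 4 needs both the slack $1+\varepsilon$ and $\Omega(1/\varepsilon^2)$ experts per team. We have not obtained factor 4 with optimal balance, and we have no matching lower bound for team formation. It is also open whether Theorem 4 holds when the centers must be distinct.
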